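# How narrow can Gaussian-kernel uniform confidence bands be? Sharp exponents and their cost in optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glanzer, Maier and Pflug derive guaranteed bounds for stopping problems from constant-width confidence bands around a kernel ridge regression (KRR) estimate. Their guarantee covers regression functions obtained by applying the kernel's integral operator to a bounded Lipschitz function. We determine how narrow any uniform band over this class can be, for a fixed univariate Gaussian kernel, a known regressor distribution and $n$ noisy observations. The optimal width is $n^{-\gamma+o(1)}$. The exponent is $1/3$ for a family of distributions on the half-line that includes the lognormal, and $1/4$ for very light tails and bands on the whole line. For normal regressors it is an explicit function of bandwidth and variance that takes every value between $1/4$ and $1/3$, and we also find the optimal variable width. In this case KRR cannot exceed the exponent $1/4$ for any deterministic regularisation constant. In a two-date stopping problem, every guaranteed constant-width band passes its width on to the performance gap, whereas variable-width bands achieve $n^{-1/2+o(1)}$.

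**Keywords:** Optimal stopping, Finite sample guarantees, Uniform confidence bands, Minimax lower bounds, Reproducing kernel Hilbert spaces

## 1. Introduction

Simulation-and-regression methods solve a stopping problem by estimating its continuation functions backwards in time (Tsitsiklis and Van Roy, 2001). Glanzer et al. (2025) turn this scheme into a guarantee. They shift a KRR estimate up and down by a constant, chosen so that the resulting band contains the regression function at every state with prescribed probability. The quality of the final bounds is therefore governed by the width of the band. For a Gaussian kernel, normal regressors and suitable regularisation, their width is of order $n^{-1/4}$ up to a logarithm. Since the functions involved are entire, one might expect a better analysis to bring this close to $n^{-1/2}$. We show that it cannot.

The underlying assumption is a source condition, $f_0=\mathcal Kw_0$. Such conditions are usually studied with $w_0$ square integrable (Smale and Zhou, 2007; Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020). Cheng et al. (2026) obtain supremum-norm lower bounds and nearly matching bands on compact domains, assuming polynomial eigenvalue decay and an embedding condition. Singh and Vijaykumar (2023) construct KRR confidence sets that are nearly minimax in the Hilbert space norm, and observe that supremum-norm minimax rates are known in few cases. Hou and Li (2026) analyse Gaussian KRR over Hölder classes on a cube. These results do not give the optimal width in the setting of Glanzer et al., where the kernel is fixed, the state space may be unbounded and $w_0$ is bounded.

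Our main contribution is the optimal exponent in this setting, with the regressor distribution known. For the kernel $e^{-\alpha(x-y)^2}$ and normal regressors of variance $1/(2\alpha a)$, it equals

$$
\gamma(a)=\frac{\operatorname{arsinh}\sqrt{a(a+2)/(2a+3)}}{2\operatorname{arsinh}\sqrt{a(a+3)/2}}\in\Big(\frac14,\frac13\Big). \tag{1}
$$

The limiting values are also attained: $1/3$ by lognormal regressors on $(0,\infty)$, and $1/4$ by very light tails on $\mathbb R$. The lower bounds hold for every design within expected Wasserstein distance $n^{-1/2+o(1)}$ of the regressor distribution, so optimal quantisation does not help. We also show that the obstruction is not particular to the Gaussian kernel. For every twice continuously differentiable translation-invariant kernel that vanishes at infinity, an i.i.d. design with unbounded support forces a width of $n^{-1/3}/\log^2n$ for infinitely many $n$.

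Our second contribution concerns the estimator. For i.i.d. normal regressors, KRR with deterministic regularisation cannot do better than $n^{-1/4-o(1)}$. The exponent of Glanzer et al. is thus the best possible for their estimator, but it is strictly smaller than (1).

Finally, Glanzer et al. propose variable-width bands as a way to tighten their bounds. We find the optimal width profile for normal regressors, and show in a two-date stopping problem that variable width gains a power of $n$.

Several tools are borrowed. The reduction to a modulus of continuity follows Donoho and Liu (1991) and Low (1997). The eigenexpansion of the Gaussian kernel is due to Zhu et al. (1998). Kim (2014) used Hermite perturbations in lower bounds for normal mixtures, and Batenkov et al. (2019) found location-dependent exponents in the extrapolation of entire functions. To our knowledge, the exponents and the KRR lower bound proved here are new.

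Section 2 sets up the model, Section 3 contains the results on bands, and Section 4 applies them to stopping. Section 5 evaluates the exponents and Section 6 concludes. Lemmas are proved in Appendix A.

## 2. The regression model and its modulus of continuity

### 2.1. Setting and assumptions

Except in Theorem 3.4, the kernel is $k(x,y)=e^{-(x-y)^2}$ on $\mathbb R$. Other bandwidths reduce to this one by rescaling. Write $k_x=k(x,\cdot)$ and let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space $\mathcal H$. For a known distribution $P$ on $\mathcal X\subseteq\mathbb R$, let $\|\cdot\|_2$ be the norm of $L^2(P)$, and set

$$
\mathcal Kw=\int k_y\,w(y)\,P(dy),\qquad
\mathcal W=\{w:\|w\|_\infty\le1,\ \operatorname{Lip}(w)\le1\},\qquad \mathcal F=\mathcal K\mathcal W .
$$

The class $\mathcal F$ is convex and symmetric. Other finite bounds on $w$ give classes that lie between two multiples of $\mathcal F$, and hence the same exponents. Since $\langle g,\mathcal Kw\rangle_k=\int gw\,dP$, every $f\in\mathcal F$ satisfies

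$$
\|f\|_\infty^2\le\|f\|_k^2\le\|f\|_2\le1 . \tag{2}
$$

Differentiating the reproducing identity gives

$$
\|f^{(N)}\|_\infty\le\sqrt{(2N)!/N!}\le2^N\sqrt{N!}\qquad\text{whenever }\|f\|_k\le1. \tag{3}
$$

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i=1,\dots,n$. Given the design, the errors are independent and centred, with variances at most $\sigma^2$. Fix $\sigma>0$ and $0<\beta<1/2$. A band $[L,U]$ is *honest* if, for every $f_0\in\mathcal F$ and every such noise, it contains $f_0$ on all of $\mathcal X$ with probability at least $1-\beta$. All lower bounds use only *Gaussian noise*, meaning i.i.d. $N(0,\sigma^2)$ errors independent of the design.

Let $\hat P_n$ be the empirical distribution of the design. We call the design *representative* if its law does not depend on $f_0$ and

$$
\mathbb E\,d_W(P,\hat P_n)\le n^{-1/2+o(1)},
$$

where $d_W$ is the Wasserstein distance of order one. If $P$ has a finite third moment, an i.i.d. sample has expected distance $O(n^{-1/2})$ (Fournier and Guillin, 2015, Theorem 1). Such a sample is therefore representative, and so is a design that minimises the distance.

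We treat three cases, in each of which $P$ has finite moments of all orders.

- **(H) Heavy tails.** $\mathcal X=(0,\infty)$, and $P$ has all moments and a density $p$ with $\log p$ Lipschitz on some half-line $[x_0,\infty)$. Lognormal and gamma distributions qualify.
- **(N) Normal.** $\mathcal X=\mathbb R$ and $p(x)=\sqrt{a/\pi}\,e^{-ax^2}$ with $a>0$.
- **(L) Light tails.** $\mathcal X=\mathbb R$, $\int e^{|x|^r}dP<\infty$ for all $r>0$, and $P$ dominates a positive multiple of Lebesgue measure on some interval.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $P$, $\sigma$, $\beta$ and fixed auxiliary parameters such as $\eta$.

**Lemma 2.1.** *Let $\ell>0$ and $0<\eta<1$. If $\|f\|_k\le1$, $I$ is a unit interval and $\operatorname{dist}(x,I)\le\ell$, then*

$$
|f(x)|+|f'(x)|\le C\|f\|_{L^2(I)}^{1-\eta},
$$

*where $L^2(I)$ refers to Lebesgue measure and $C$ depends only on $\ell$ and $\eta$.*

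### 2.2. Reduction to a modulus

Define

$$
\omega(x,\epsilon)=\sup\{|f(x)|:f\in\mathcal F,\ \|f\|_2\le\epsilon\},\qquad \omega_n(x)=\omega(x,n^{-1/2}).
$$

Scaling shows that $\omega(x,s\epsilon)\le s\,\omega(x,\epsilon)$ for $s\ge1$.

**Proposition 2.1.** *Let $P$ have finite moments of all orders.*

*(i) Consider a representative design, Gaussian noise and any sequence of honest bands. Let $f_0\in\frac12\mathcal F$, $x_n\in\mathcal X$ and $\eta>0$. With probability at least $1-2\beta-o(1)$, the band contains $f_0$ and satisfies $U(x_n)-L(x_n)\ge n^{-\eta}\omega_n(x_n)$.*

*(ii) For an i.i.d. design there is an honest band with $U-L\le n^{o(1)}\omega_n$ on $\mathcal X$, where the factor is deterministic and independent of $x$. Moreover, $\int\omega_n\,dP\le n^{-1/2+o(1)}$.*

*Proof.* (i) We may assume $\eta<1$. Choose $f\in\mathcal F$ with $\|f\|_2\le n^{-1/2}$ and $|f(x_n)|\ge\omega_n(x_n)/2$. By (2), $\|f\|_\infty\le n^{-1/4}$. Lemma 2.1 then gives $\|f'\|_\infty\le Cn^{-(1-\eta)/4}$, so $\operatorname{Lip}(f^2)\le Cn^{-1/2+\eta/4}$. Hence

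$$
\mathbb E\sum_{i=1}^n f(X_i)^2\le n\|f\|_2^2+n\operatorname{Lip}(f^2)\,\mathbb E\,d_W(P,\hat P_n)\le n^{\eta/4+o(1)}.
$$

Put $g=2n^{-\eta}f$. For large $n$ we have $f_0+g\in\mathcal F$. The Kullback–Leibler divergence between the data laws under $f_0$ and $f_0+g$ is $\mathbb E\sum_i g(X_i)^2/(2\sigma^2)$, which tends to zero. By honesty and Pinsker's inequality, under $f_0$ the band contains both functions with probability at least $1-2\beta-o(1)$. Its width at $x_n$ is then at least $|g(x_n)|$.

(ii) Let $R_n$ be the least positive integer with $P(|x|>R_n)\le1/n$, and let $N$ be the least positive integer with $N!\ge n$. Let $E_n$ consist of the functions that vanish outside $[-R_n,R_n]$ and are polynomials of degree less than $N$ on each unit cell. Its dimension in $L^2(P)$ is $D_n\le2R_nN=n^{o(1)}$. By (3) and Taylor's theorem, each $f\in\mathcal F$ can be written as $\pi+\rho$ with

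$$
\pi\in E_n,\qquad |\rho|\le\rho_n:=n^{-1/2}+\mathbf 1_{\{|x|>R_n\}},\qquad\|\rho_n\|_2\le2n^{-1/2}. \tag{4}
$$

Take an orthonormal basis $(\phi_j)$ of $E_n$ in $L^2(P)$, and form the series estimate

$$
\tilde f=\sum_j\Big(\frac1n\sum_iY_i\phi_j(X_i)\Big)\phi_j .
$$

Then $\mathbb E\|\tilde f-f_0\|_2^2\le((1+\sigma^2)D_n+4)/n=:\beta\epsilon_n^2$. Let $L$ and $U$ be the pointwise infimum and supremum of

$$
\{f\in\mathcal F:\|f-\tilde f\|_2\le\epsilon_n\}, \tag{5}
$$

with $L=U=0$ if this set is empty. The band is honest by Markov's inequality. Half the difference of two elements of (5) lies in $\mathcal F$ and has norm at most $\epsilon_n$. Thus $U-L\le2\omega(\cdot,\epsilon_n)\le2\sqrt n\,\epsilon_n\,\omega_n$, and $\sqrt n\,\epsilon_n=n^{o(1)}$.

Finally, if $\|f\|_2\le n^{-1/2}$ in (4), then $\|\pi\|_2\le3n^{-1/2}$. Hence $\omega_n\le3n^{-1/2}(\sum_j\phi_j^2)^{1/2}+\rho_n$ almost everywhere under $P$. Integration gives the last claim. □

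## 3. Optimal uniform confidence bands

### 3.1. Width and shape

Set $\gamma=1/3$ in case (H), $\gamma=\gamma(a)$ from (1) in case (N), and $\gamma=1/4$ in case (L).

**Theorem 3.1** (Optimal width). *Assume (H), (N) or (L).*

*(i) Consider a representative design, Gaussian noise and any sequence of honest bands. For every $f_0\in\frac12\mathcal F$ and $\eta>0$, with probability at least $1-2\beta-o(1)$,*

$$
\sup_{x\in\mathcal X}\,(U(x)-L(x))\ge n^{-\gamma-\eta}.
$$

*(ii) For an i.i.d. design there is an honest band that always satisfies*

$$
\sup_{x\in\mathcal X}\,(U(x)-L(x))\le n^{-\gamma+o(1)},\qquad\int(U-L)\,dP\le n^{-1/2+o(1)}.
$$

In case (N) we can describe the optimal width across the tails. Define $\theta,b>0$ by

$$
\cosh^2\theta=(1+a)(1+a/2),\qquad b^2=(2+a)\tanh\theta,
$$

and put

$$
J(u,s)=\frac12\Big(1-\frac s\theta\Big)+\frac u2\,(b^2\tanh s-a),\qquad\Gamma(u)=\max_{0\le s\le\theta}J(u,s).
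$$

**Theorem 3.2** (Optimal shape). *Assume (N), and let $x_n^2/\log n\to u\in(0,\infty)$. The band of Theorem 3.1(ii) has width at most $n^{-\Gamma(u)+o(1)}$ at $x_n$. Under the conditions of Theorem 3.1(i), every honest band has width at least $n^{-\Gamma(u)-\eta}$ at $x_n$ with probability at least $1-2\beta-o(1)$.*

For small $u$ we have $\Gamma(u)=(1-au)/2$, which corresponds to the local sampling error $(np(x_n))^{-1/2}$. For large $u$ we have $\Gamma(u)=au/(1+a)$, which corresponds to the a priori bound $|f|\le\mathcal K1$. The band is widest between these two regimes.

The other two cases rest on the following lemma.

**Lemma 3.1.** *As $\epsilon\to0$, $\sup_{x\in\mathcal X}\omega(x,\epsilon)$ equals $\epsilon^{2/3+o(1)}$ in case (H) and $\epsilon^{1/2+o(1)}$ in case (L).*

For case (N), let $\psi_j$, $j\ge0$, be the Hermite functions, orthonormal in $L^2(dv)$. We use the standard bounds $\|\psi_j\|_\infty\le1$ and $\|\psi_j'\|_\infty+\|\psi_j\|_{L^1}\le C\sqrt{j+1}$. We also use Mehler's formula (Szegő, 1975): for $s>0$,

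$$
\sum_je^{-sj}\psi_j(v)\psi_j(z)=\frac1{\sqrt{\pi(1-e^{-2s})}}\exp\Big(-\frac{v^2+z^2}{2\tanh s}+\frac{vz}{\sinh s}\Big). \tag{6}
$$

In particular,

$$
\sum_je^{-2sj}\psi_j(v)^2=\frac{e^{-v^2\tanh s}}{\sqrt{\pi(1-e^{-4s})}}. \tag{7}
$$

*Proof of Theorems 3.1 and 3.2.* By Proposition 2.1 and Lemma 3.1, it suffices to show in case (N) that $\omega_n(x_n)=n^{-\Gamma(u)+o(1)}$ and $\sup_x\omega_n(x)=n^{-\gamma(a)+o(1)}$.

*Step 1: diagonalisation.* Put $\tilde b^2=2(1+a)\tanh\theta$. Formula (6) with $s=\theta$, $v=bx$ and $z=\tilde by$ shows that

$$
\sqrt{p(x)}\,k(x,y)\,p(y)\ \propto\ e^{-(1+a/2)x^2+2xy-(1+a)y^2}\ \propto\ \sum_je^{-\theta j}\psi_j(bx)\psi_j(\tilde by).
$$

The functions $e_j(x)=\sqrt b\,\psi_j(bx)/\sqrt{p(x)}$ are orthonormal in $L^2(P)$. For a constant $A>0$, termwise integration gives

$$
\mathcal Kw=A\sum_je^{-\theta j}\Big(\int w(y)\psi_j(\tilde by)\,dy\Big)e_j. \tag{8}
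$$

*Step 2: upper bound.* Let $f=\sum_j\xi_je_j\in\mathcal F$ with $\|f\|_2\le n^{-1/2}$. Then $\sum_j\xi_j^2\le1/n$, and (8) gives $|\xi_j|\le C\sqrt{j+1}\,e^{-\theta j}$. Fix $0<s<\theta$. Use the first bound for $j\le(\log n)/(2\theta)$ and the second for larger $j$. This yields

$$
\sum_j\xi_j^2e^{2sj}\le Cn^{-(1-s/\theta)}\log n .
$$

The Cauchy–Schwarz inequality and (7) now give, for all $x$,

$$
\omega_n(x)\le C\sqrt{\log n}\;n^{-(1-s/\theta)/2}\exp\Big(\frac{x^2}2(a-b^2\tanh s)\Big). \tag{9}
$$

Optimising over $s$ gives $\omega_n(x_n)\le n^{-\Gamma(u)+o(1)}$.

*Step 3: lower bound.* The function $c(j+1)^{-1/2}\psi_j(\tilde b\,\cdot)$ lies in $\mathcal W$. By (8), its image under $\mathcal K$ is a constant multiple of $(j+1)^{-1/2}e^{-\theta j}e_j$. Scaling down if necessary, we obtain for every $j$

$$
\omega_n(x)\ge c\,(j+1)^{-1/2}\min\{n^{-1/2},e^{-\theta j}\}\,|e_j(x)|. \tag{10}
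$$

Fix $0<s<\theta$, and give $j$ a probability proportional to $e^{-2sj}\psi_j(bx_n)^2$. Differentiating the logarithm of (7) in $s$ shows that this distribution has variance $O(\log n)$ and mean $(m+o(1))\log n$, where $m=b^2u/(2\cosh^2s)$. By Chebyshev's inequality, $O(\sqrt{\log n})$ indices near the mean carry half of its mass. One of them satisfies

$$
j=(m+o(1))\log n,\qquad e^{-2sj}e_j(x_n)^2\ge n^{u(a-b^2\tanh s)-o(1)}.
$$

Inserting this index in (10) gives $\omega_n(x_n)\ge n^{-Q(s)-o(1)}$. Since $\partial_sJ=m-1/(2\theta)$, the exponent is

$$
\begin{aligned}
Q(s)&=\max\{\tfrac12,\theta m\}-sm+\tfrac u2(b^2\tanh s-a)\\
&=J(u,s)+\max\{-s\,\partial_sJ,\ (\theta-s)\,\partial_sJ\}.
\end{aligned}
$$

Let $s$ tend to the maximiser of $J(u,\cdot)$ on $[0,\theta]$. The last maximum tends to zero by the first-order condition, also when the maximiser is an endpoint. Thus $\omega_n(x_n)\ge n^{-\Gamma(u)-o(1)}$.

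*Step 4: the widest point.* We have $b^2\tanh\theta=a(a+3)/(a+1)>a$, so there is $s_*\in(0,\theta)$ with $b^2\tanh s_*=a$. Taking $s=s_*$ in (9) gives

$$
\sup_x\omega_n(x)\le n^{-(1-s_*/\theta)/2+o(1)} .
$$

For $u_*=\cosh^2s_*/(\theta b^2)$, the concave function $J(u_*,\cdot)$ is maximised at $s_*$. Hence $\Gamma(u_*)=(1-s_*/\theta)/2$, and Step 3 shows that this exponent is attained.

Direct computation gives

$$
\sinh^2\theta=\frac{a(a+3)}2,\qquad\tanh^2s_*=\frac{a(a+1)}{(a+2)(a+3)},\qquad\tanh(\theta-s_*)=\frac{a+2}{a+1}\tanh s_* .
$$

It follows that $\sinh^2(\theta-s_*)=a(a+2)/(2a+3)$, so $(\theta-s_*)/(2\theta)$ equals (1). Finally,

$$
1<\frac{a+2}{a+1}<\frac2{1+\tanh^2s_*}
$$

implies $s_*<\theta-s_*<2s_*$, that is, $1/4<\gamma(a)<1/3$. □

The function $\gamma(a)$ is continuous, tends to $1/3$ as $a\to0$ and tends to $1/4$ as $a\to\infty$. Every intermediate exponent therefore occurs.

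**Remark 3.1.** The lower bounds need an unbounded domain. On a bounded domain where $P$ has a density bounded below on some interval, Lemma 2.1 and Proposition 2.1 give width $n^{-1/2+o(1)}$.

They also need a design that imitates $P$. Put $R=R_n+\lceil\sqrt{\log n}\rceil$, so that $|f|\le2/n$ outside $[-R,R]$ for all $f\in\mathcal F$. Sample uniformly on $\mathcal X\cap[-R,R]$, and construct (5) with this uniform distribution defining the basis and the norm. Since $R=n^{o(1)}$, Lemma 2.1 gives width $n^{-1/2+o(1)}$ on all of $\mathcal X$. Keeping the Wasserstein distance small thus costs a power of $n$ in uniform width.

### 3.2. The limit of kernel ridge regression

Let $\hat{\mathcal K}$ be the operator $\mathcal K$ with $\hat P_n$ in place of $P$. The KRR estimate is

$$
\hat f_\lambda=(\hat{\mathcal K}+\lambda)^{-1}\frac1n\sum_iY_ik_{X_i}.
$$

**Theorem 3.3** (Kernel ridge regression). *Assume (N), an i.i.d. design and Gaussian noise. For every deterministic sequence $\lambda_n>0$ and every $\eta>0$, there are $f_n\in\mathcal F$ and $x_n\in\mathbb R$ such that, under $f_0=f_n$,*

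$$
\mathbb P\big[\,|\hat f_{\lambda_n}(x_n)-f_n(x_n)|\ge n^{-1/4-\eta}\,\big]\to1 .
$$

*Consequently, every honest band that contains $\hat f_{\lambda_n}$ has width at least $n^{-1/4-\eta}$ at $x_n$, with probability at least $1-\beta-o(1)$ under $f_n$.*

In case (N), the eigenvalues $\mu_j$ of $\mathcal K$ decay geometrically; see (A.2). The main step is the following bound on the population bias.

**Lemma 3.2.** *Assume (N) and let $\eta>0$. For every $\lambda>0$ there are $x\in\mathbb R$ and $w\in\mathcal W$ such that $g=\lambda(\mathcal K+\lambda)^{-1}k_x$ satisfies*

$$
\|g\|_2\ge\int wg\,dP\ge c\min\{\lambda,1\}^{1/2+\eta},
$$

*with $c$ independent of $\lambda$.*

*Proof of Theorem 3.3.* We may assume $\eta<1/4$. Put $\lambda=\max\{\lambda_n,n^{-1/2}\}$, take $x,w,g$ from Lemma 3.2, and set $x_n=x$ and $f_n=\mathcal Kw$. Write

$$
B=\mathcal K+\lambda,\qquad Z=B^{-1/2}(\hat{\mathcal K}-\mathcal K)B^{-1/2},\qquad\hat g=\lambda(\hat{\mathcal K}+\lambda)^{-1}k_x .
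$$

By independence, the Hilbert–Schmidt norm of $Z$ satisfies

$$
\mathbb E\|Z\|_{\rm HS}^2\le\frac1n\mathbb E\|B^{-1/2}k_{X_1}\|_k^4\le\frac1{n\lambda}\sum_j\frac{\mu_j}{\mu_j+\lambda}\le\frac{C\log n}{n\lambda}.
$$

With probability tending to one, therefore, $\|Z\|\le(\log n)/\sqrt{n\lambda}\le1/2$. We work on this event. Since $B^{1/2}\hat g=(I+Z)^{-1}B^{1/2}g$ and $\|B^{1/2}g\|_k\le\sqrt\lambda$, we get

$$
\|B^{1/2}\hat g\|_k\le2\sqrt\lambda,\qquad\|\hat g-g\|_2\le\|B^{1/2}(\hat g-g)\|_k\le\frac{2\log n}{\sqrt n}. \tag{11}
$$

Given the design, the error $\hat f_{\lambda_n}(x)-f_n(x)$ is normally distributed. We bound either its mean or its variance.

If $\lambda_n\ge n^{-1/2}$, the mean is $-\langle\hat g,f_n\rangle_k=-\int w\hat g\,dP$. By Lemma 3.2 and (11), its absolute value is at least $cn^{-1/4-\eta/2}$.

If $\lambda_n<n^{-1/2}$, the variance is $\sigma^2n^{-1}\langle k_x,\hat{\mathcal K}(\hat{\mathcal K}+\lambda_n)^{-2}k_x\rangle_k$, which decreases in $\lambda_n$. It is therefore at least its value at $\lambda=n^{-1/2}$, namely

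$$
\sigma^2\langle\hat g,\hat{\mathcal K}\hat g\rangle_k\ge\sigma^2\big(\|\hat g\|_2^2-4\lambda\|Z\|\big)\ge cn^{-1/2-\eta}.
$$

In both cases the absolute mean or the standard deviation exceeds $n^{-1/4-\eta}$ by a factor tending to infinity. The probability that the error is smaller than $n^{-1/4-\eta}$ in absolute value thus tends to zero. □

**Remark 3.2.** The exponent $1/4$ is attained. Concavity gives

$$
\mathbb E\operatorname{tr}\hat{\mathcal K}(\hat{\mathcal K}+\lambda)^{-2}\le\lambda^{-1}\sum_j\frac{\mu_j}{\mu_j+\lambda}.
$$

For $\lambda=n^{-1/2}$, the half-width in Theorem 3.1 of Glanzer et al. (2025) is therefore $O_P(n^{-1/4}\sqrt{\log n})$. Their factor $1/(2\sqrt{n\lambda})$ should read $1/(2\sqrt\lambda)$, because the vector it bounds has $n$ entries, each of the order of $d_W(P,\hat P_n)$. This correction leaves the stated order unchanged.

### 3.3. General kernels

Here $\mathcal X$ is the support of a distribution $P$ on $\mathbb R^d$, and $\mathcal F$ is defined as before from the given kernel.

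**Theorem 3.4** (A general lower bound). *Let $k(x,y)=\kappa(x-y)$ be positive semi-definite, with $\kappa\in C^2$, $\kappa(0)=1$ and $\kappa(x)\to0$ as $|x|\to\infty$. Let $\mathcal X$ be unbounded, the design i.i.d. and the noise Gaussian. Along an infinite sequence of sample sizes, every honest band has maximal width at least $n^{-1/3}(\log n)^{-2}$, with probability at least $1-2\beta-o(1)$ under $f_0=0$.*

The proof starts from the fact that the design barely sees $k_x$ for distant $x$. Arya et al. (2026) note this for the Gaussian kernel.

*Proof.* Let $\nu_x$ be the spectral probability measure of $k_x$ for the operator $\mathcal K$ on $\mathcal H$. Functions in the null space of $\mathcal K$ vanish on $\mathcal X$, so $\nu_x(\{0\})=0$ for $x\in\mathcal X$. Also, $\int\mu\,\nu_x(d\mu)=\|k_x\|_2^2\to0$ as $|x|\to\infty$. Define

$$
h_x(\lambda)=\int\frac{\lambda\mu}{(\lambda+\mu)^2}\,\nu_x(d\mu).
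$$

For every $\lambda_0>0$,

$$
\int_0^{\lambda_0}\sup_{x\in\mathcal X}h_x(\lambda)\,\frac{d\lambda}\lambda\ge\sup_{x\in\mathcal X}\int\frac{\lambda_0}{\lambda_0+\mu}\,\nu_x(d\mu)=1.
$$

The integral on the left must therefore diverge. Hence there are arbitrarily small $\lambda$ and points $x\in\mathcal X$ with $h_x(\lambda)\ge(\log(1/\lambda))^{-3/2}$.

For such a pair, put $w=\lambda^2(\mathcal K+\lambda)^{-2}k_x$ and $f=\mathcal Kw$. Since $\|w\|_k\le1$ and $\|k_y-k_z\|_k\le C|y-z|$, a fixed multiple of $w$ lies in $\mathcal W$. Moreover,

$$
f(x)=\lambda h_x(\lambda),\qquad\|f\|_2^2=\int\frac{\lambda^4\mu^3}{(\lambda+\mu)^4}\,\nu_x(d\mu)\le\lambda^3 .
$$

Take $n=\lfloor\lambda^{-3}\rfloor$ and $g=(\log n)^{-1/4}f$. For large $n$ we have $g\in\mathcal F$ and $g(x)\ge n^{-1/3}(\log n)^{-2}$, while $n\|g\|_2^2\to0$. The two-point argument of Proposition 2.1(i) completes the proof. □

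## 4. Guaranteed bounds for optimal stopping problems

Let $S_1,\dots,S_T$ be a real-valued Markov process with known marginals $P_t$ and integrable rewards $c_t(S_t)$. The data are $n$ independent paths. Put $V_T=c_T$ and

$$
\Phi_t(x)=\mathbb E[V_{t+1}(S_{t+1})\mid S_t=x],\qquad V_t=\max\{c_t,\Phi_t\},\qquad V_0=\mathbb E\,V_1(S_1).
$$

A band $[L,U]$ for $\Phi_1$ gives the bounds

$$
\check V_0=\int\max\{c_1,L\}\,dP_1,\qquad\hat V_0=\int\max\{c_1,U\}\,dP_1. \tag{12}
$$

This is the last step of the procedure of Glanzer et al., except that they use sample averages in place of the integrals.

**Theorem 4.1** (The cost of constant width).

*(i) Let $T=2$, and let $P_1$ satisfy (H), (N) or (L). Take $c_1=0$, $c_2(s)=s$ and $S_2=f_0(S_1)+\varepsilon$ with Gaussian noise, so that $\Phi_1=f_0$. Consider any honest band whose width may depend on the data but not on $x$. For $f_0=\frac12\mathcal K1$ and every $\eta>0$,*

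$$
\mathbb P\big[\hat V_0-\check V_0\ge n^{-\gamma-\eta}\big]\ge1-2\beta-o(1).
$$

*The same holds with sample averages in (12).*

*(ii) Let $T\ge2$ be fixed. For each $t<T$, suppose that $P_t$ has all moments, that $\Phi_t$ lies in the class $\mathcal F$ built from $P_t$, and that $\mathbb E[c_{t+1}(S_{t+1})^2\mid S_t]\le K$ for a known $K$. Then there is a variable-width band for which $\mathbb P[\check V_0\le V_0\le\hat V_0]\ge1-\beta$ and, always, $\hat V_0-\check V_0\le n^{-1/2+o(1)}$.*

Part (ii) is included for comparison. It combines (5) with the standard $L^2$ error recursion (Tsitsiklis and Van Roy, 2001; Egloff, 2005).

*Proof.* (i) Choose a compact set of $P_1$-probability at least $1/2$. On it, $f_0\ge\delta$ for some $\delta>0$. Apply Proposition 2.1(i) with $\eta/2$ at points where $\omega_n\ge n^{-\gamma-o(1)}$. With probability at least $1-2\beta-o(1)$, we have $U\ge f_0$ and the constant width is at least $n^{-\gamma-\eta/2-o(1)}$. On the compact set, this gives

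$$
\max\{0,U\}-\max\{0,L\}=\min\{U,U-L\}\ge\min\{\delta,U-L\}.
$$

Elsewhere the left side is non-negative, and integration proves the claim. For sample averages, the compact set contains at least a third of the sample with probability tending to one.

(ii) Split the paths into $T-1$ groups of size $m=\lfloor n/(T-1)\rfloor$, one for each date. Start from $\tilde V_T=c_T$. At date $t$, apply the series estimate of Proposition 2.1 to the pairs $(S_t,\tilde V_{t+1}(S_{t+1}))$ in group $t$. Clip it to $[-1,1]$, call the result $\tilde\Phi_t$, and set $\tilde V_t=\max\{c_t,\tilde\Phi_t\}$.

Let $\Delta_t=\mathbb E\|\tilde\Phi_t-\Phi_t\|_{L^2(P_t)}$ and $\Delta_T=0$. The responses have conditional second moment at most $K+1$. Conditional expectation, orthogonal projection, clipping and taking the maximum with a reward are all contractions in $L^2$. Together with (4), this yields

$$
\Delta_t\le\Delta_{t+1}+\sqrt{(K+1)D_{m,t}/m}+2m^{-1/2},
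$$

where $D_{m,t}=m^{o(1)}$ is the dimension used at date $t$. So $\Delta_1$ has a known bound $\bar\Delta=n^{-1/2+o(1)}$. Use (5) with centre $\tilde\Phi_1$ and radius $\bar\Delta/\beta$. Markov's inequality gives coverage, and

$$
\hat V_0-\check V_0\le\int(U-L)\,dP_1\le n^{o(1)}\int\omega_n\,dP_1\le n^{-1/2+o(1)}. \qquad\square
$$

The exponent $1/2$ cannot be improved. In the model of part (i), the functions $f_0=\vartheta\,\mathcal K1$ with $0\le\vartheta\le1$ form a one-parameter Gaussian regression in which $V_0$ is proportional to $\vartheta$.

## 5. Numerical example

Table 1 evaluates the exponents. In the problem of Theorem 4.1(i), reaching a gap $\epsilon$ with constant-width bands takes at least $\epsilon^{-1/\gamma+o(1)}$ paths. Variable-width bands need $\epsilon^{-2+o(1)}$.

| Regressors | $\gamma$ | $1/\gamma$ |
|---|---|---|
| Heavy tails (H) | 0.333 | 3.00 |
| Normal, $a=0.1$ | 0.330 | 3.03 |
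| Normal, $a=1$ | 0.311 | 3.22 |
| Normal, $a=10$ | 0.281 | 3.56 |
| Normal, $a=100$ | 0.267 | 3.74 |
| Light tails (L) | 0.250 | 4.00 |

*Table 1: Optimal width exponents and the corresponding sample-size exponents.*

The Bermudan put example of Glanzer et al. regresses on lognormal prices, which is case (H). One could instead regress on log-prices, with $\alpha=100$ to match their bandwidth at a price of 100. At their second exercise date this gives case (N) with $a=0.1875$ and $\gamma\approx0.327$. These exponents describe the class on which the guarantee is stated. We do not claim that the continuation function of the put belongs to that class.

## 6. Conclusion

For normal regressors, our results separate three ways of improving the bounds of Glanzer et al. A sharper analysis of KRR with deterministic regularisation cannot raise the exponent $1/4$. A different estimator raises the exponent of the uniform width to exactly $\gamma(a)<1/3$. Giving up constant width raises the exponent of the performance gap to $1/2$.

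The exponents are determined up to factors $n^{o(1)}$. The matching upper bounds assume a known univariate regressor distribution and a fixed number of dates, and they say nothing about constants at moderate sample sizes. Data-dependent regularisation is not covered by Theorem 3.3, although Theorem 3.1 still applies to it.

## Appendix A. Proofs of lemmas

### Proof of Lemma 2.1

Put $\delta=\|f\|_{L^2(I)}\le1$. Let $\pi$ be the Taylor polynomial of $f$ of degree $N-1$ at the centre of $I$. By (3) and expansion of $\pi$ in Legendre polynomials, there is $D=D(\ell)\ge2$ such that, within distance $\ell$ of $I$,

$$
|f-\pi|+|f'-\pi'|\le D^N/\sqrt{N!},\qquad|\pi|+|\pi'|\le D^N\|\pi\|_{L^2(I)}.
$$

Hence $|f(x)|+|f'(x)|\le D^N\delta+2D^{2N}/\sqrt{N!}$. If $\delta=0$, let $N\to\infty$. Otherwise take $N=\lfloor\eta\log(1/\delta)/\log D\rfloor+1$. The first term is at most $D\delta^{1-\eta}$, and the second decays faster than every power of $\delta$. □

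### Proof of Lemma 3.1

*Case (H).* Let $\Lambda$ be the Lipschitz constant of $\log p$ on $[x_0,\infty)$. For $z\ge x_0+1$,

$$
\int e^{-(|y-z|-1)_+^2}\,P(dy)\le Cp(z). \tag{A.1}
$$

Indeed, $p(y)\le p(z)e^{\Lambda|y-z|}$ for $y\ge x_0$. The range $y<x_0$ contributes at most $e^{-(z-x_0-1)^2}$, whereas $p(z)\ge ce^{-\Lambda z}$.

For the lower bound, note that $p(z)\to0$ as $z\to\infty$, because $p$ is integrable and log-Lipschitz. For small $\epsilon$, choose $z\ge x_0+1$ with $p(z)=\epsilon^{2/3}$. Let $f=\mathcal Kw$ with $w(y)=(1-|y-z|)_+$. Then

$$
f(z)\ge cp(z),\qquad0\le f(x)\le Cp(z)e^{-(|x-z|-1)_+^2}.
$$

By (A.1), $\|f\|_2^2\le Cp(z)^3=C\epsilon^2$. Scaling gives $\omega(z,\epsilon)\ge c\epsilon^{2/3}$.

For the upper bound, let $f\in\mathcal F$ with $\|f\|_2\le\epsilon$. If $0<x\le x_0+1$, Lemma 2.1 with $I=[x_0,x_0+1]$ gives $|f(x)|\le C\epsilon^{1-\eta}$. If $x>x_0+1$, then (A.1) and Lemma 2.1 with $I=[x,x+1]$ give

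$$
|f(x)|\le C\min\big\{p(x),\ (\epsilon/\sqrt{p(x)})^{1-\eta}\big\}\le C\epsilon^{2(1-\eta)/3}.
$$

*Case (L).* The upper bound is (2). After a translation, $P$ dominates a multiple of Lebesgue measure on $[-\rho,\rho]$ for some $0<\rho\le1$. Put $\chi(y)=(\rho-|y|)_+$, and let $\pi_j$ be the monic orthogonal polynomial of degree $j$ for the measure $\chi\,dP$.

Its zeros lie in $[-\rho,\rho]$, so $|\pi_j|\le2^j$ and $|\pi_j'|\le j2^j$ there. The extremal property of Legendre polynomials on $[-\rho/2,\rho/2]$ gives $\int\pi_j^2\chi\,dP\ge c^j$ for $j\ge1$. For a sufficiently large constant $D$, the function $w_j(y)=D^{-j}\chi(y)\pi_j(y)e^{y^2}$ lies in $\mathcal W$. Its image is

$$
f_j(x)=D^{-j}e^{-x^2}\int e^{2xy}\pi_j(y)\chi(y)\,P(dy).
$$

By orthogonality, we may subtract from $y\mapsto e^{2xy}$ its interpolating polynomial at the zeros of $\pi_j$. The remainder is $(2x)^je^{2x\zeta}\pi_j(y)/j!$ for some $\zeta=\zeta(x,y)\in[-1,1]$. Consequently, uniformly in $x$,

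$$
|f_j(x)|=e^{O(j)}\,\frac{|x|^j}{j!}\,e^{-x^2+O(|x|)}.
$$

The tail assumption gives $\int x^{2j}dP\le C_r(2j/r)^{2j/r}$ for every $r>0$. Hence

$$
\|f_j\|_2\le j^{-j+o(j)},\qquad|f_j(\sqrt j)|=j^{-j/2+o(j)}.
$$

Let $j$ be the least integer with $j\log j\ge(1+\eta)\log(1/\epsilon)$. For small $\epsilon$, we get $\|f_j\|_2\le\epsilon$ and $|f_j(\sqrt j)|\ge\epsilon^{(1+\eta)/2+o(1)}$. Since $\eta>0$ is arbitrary, the claim follows. □

### Proof of Lemma 3.2

Define $r,q>0$ by $\cosh r=1+a/2$ and $q^2=2\sinh r$, so that $a/q^2=\tanh(r/2)$. Formula (6) gives the Mercer expansion

$$
k(x,y)=\sum_j\mu_j\varphi_j(x)\varphi_j(y),\qquad\mu_j=\mu_0e^{-rj},\qquad\varphi_j(x)=\frac{\sqrt q\,\psi_j(qx)}{\sqrt{p(x)}}. \tag{A.2}
$$

Write $\lambda=\mu_0e^{-2rM}$. The function $\lambda(\mathcal K+\lambda)^{-1}k_x$ is $G(x,\cdot)$, where

$$
G(x,y)=\sum_j\frac{\lambda\mu_j}{\lambda+\mu_j}\varphi_j(x)\varphi_j(y)=\frac{\sqrt\lambda}2\sum_j\frac{\sqrt{\mu_j}\,\varphi_j(x)\varphi_j(y)}{\cosh(r(j/2-M))}.
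$$

By (7) with $s=3r/4$, we have $|\varphi_j(x)|\le Ce^{3rj/4}e^{-cx^2}$. Also $|\varphi_j(0)|+|\varphi_j'(0)|\le C\sqrt{j+1}$. These bounds justify the termwise operations below and give, uniformly in $\lambda$,

$$
|G(x,0)|+|\partial_yG(x,0)|\le Ce^{-cx^2}. \tag{A.3}
$$

*Step 1: two explicit integrals.* The generating function of the Hermite functions is

$$
\sum_j\psi_j(v)\frac{z^j}{\sqrt{j!}}=\pi^{-1/4}e^{-v^2/2+\sqrt2vz-z^2/2}.
$$

Up to positive constants, the sequences $\varphi_j(0)$, $\varphi_j'(0)$, $\int\varphi_j\,dx$ and $\int x\varphi_j\,dx$ therefore have the generating functions $e^{-z^2/2}$, $ze^{-z^2/2}$, $e^{e^rz^2/2}$ and $ze^{e^rz^2/2}$, respectively. Put $\kappa_m=\binom{2m}m4^{-m}$. Comparing coefficients gives

$$
\begin{aligned}
\int G(x,0)\,dx&=A_0\sqrt\lambda\sum_{m\ge0}\frac{(-1)^m\kappa_m}{\cosh(r(m-M))},\\
\int x\,\partial_yG(x,0)\,dx&=A_1\sqrt\lambda\sum_{m\ge0}\frac{(-1)^m(2m+1)\kappa_m}{\cosh(r(m+\frac12-M))},
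\end{aligned}
$$

with $A_0,A_1>0$ independent of $\lambda$.

Let $M\to\infty$. The terms with $|m-M|>\sqrt M$ are negligible, and for the others $\kappa_m\sim(\pi M)^{-1/2}$ uniformly. Up to positive constants, the two integrals are thus

$$
\sqrt{\lambda/M}\,\big(F(M)+o(1)\big)\quad\text{and}\quad\sqrt{\lambda M}\,\big(F(M-\tfrac12)+o(1)\big), \tag{A.4}
$$

where

$$
F(z)=\sum_{m\in\mathbb Z}\frac{(-1)^m}{\cosh(r(m-z))}.
$$

*Step 2: the alternating sums cannot both vanish.* The function $F$ is even and meromorphic, and $F(z+1)=F(z+i\pi/r)=-F(z)$. Modulo the lattice $\mathbb Z+(i\pi/r)\mathbb Z$, it has exactly one pole, which is simple. Hence $F^2$ is an elliptic function of order two, and it has exactly two zeros per cell, counted with multiplicity.

Evenness and antiperiodicity give $F(1/2)=0$, which accounts for both. The real zeros of $F$ are therefore exactly $\frac12+\mathbb Z$. By continuity and periodicity, $|F(M)|+|F(M-\frac12)|\ge c$ for all real $M$.

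By (A.3), the range $|x|>C\sqrt M$ contributes only $O(\lambda)$ to the two integrals when $C$ is large. It follows from (A.4) that, for all $\lambda$ below some $\lambda_0$, there is $x$ for which $g=G(x,\cdot)$ satisfies

$$
|g(0)|+|g'(0)|\ge c\sqrt\lambda/M. \tag{A.5}
$$

For $\lambda\ge\lambda_0$, take $x=0$. Then $g(0)\ge\lambda_0/(1+\lambda_0)$, because $\|\mathcal K\|\le1$.

*Step 3: choice of $w$.* Let $I=[-\frac12,\frac12]$, $\delta=\|g\|_{L^2(I)}$ and $0<\eta'<1$. Since $\|g\|_k\le1$, Lemma 2.1 gives

$$
|g|+|g'|\le C\delta^{1-\eta'}\quad\text{on }[-\tfrac32,\tfrac32]. \tag{A.6}
$$

Let $\chi(y)=\min\{1,(\frac32-|y|)_+\}$. By (A.6), $w=c\,\delta^{\eta'-1}\chi g$ belongs to $\mathcal W$ for small $c$. As $p$ is bounded below on $I$, we have $\int wg\,dP\ge c\,\delta^{1+\eta'}$.

Step 2 and (A.6) give $\delta^{1-\eta'}\ge c\min\{\lambda,1\}^{1/2+\eta'}$. Choosing $\eta'$ small in terms of $\eta$ proves the lower bound on $\int wg\,dP$. The remaining inequality follows from $\|w\|_\infty\le1$. □
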